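# THE LIMITS OF DUALITY WHEN INVESTMENT IS IRREVERSIBLE

Claude

*Autonomous unpublished manuscript*

## A Dichotomy for Aggregative Technologies

**Abstract.** We ask which aggregative technologies admit a price characterization of optimal programs when investment is irreversible. Optimality means weak maximality, and both tastes and the concave technology may change over time. We assume that some capital survives each period and that, under pure accumulation, the ratio of net output to surviving capital does not tend to infinity. There are then just two cases. If that ratio is bounded away from zero, and some two paths of pure accumulation stay proportionally apart, then competitiveness and a transversality condition characterize optimality for all tastes. Otherwise no condition on the program, its prices and the utility functions near its consumption levels can do so, and some efficient program maximizes the value of consumption at no non-null, non-negative prices. A stationary technology capable of a surplus falls under the first case exactly when it is strongly productive.

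## 1. Introduction

This paper determines how far the duality theory of Mitra and Ray (1983), henceforth MR, can be carried. For a model of irreversible investment with changing tastes, MR characterize optimal programs completely when the technology is stationary and strongly productive, and partially otherwise. We find, subject to a mild growth restriction, the exact class of technologies to which the complete characterization extends. Outside this class, no other condition on quantities and prices can take its place.

Two strands of earlier work lead to the question. The first concerns efficiency. Malinvaud (1953) showed that a competitive program is efficient if the value of its capital tends to zero. With reversible investment this transversality condition is also necessary under strong productivity [see Benveniste (1976) and Mitra (1979a)], but not in general. Finer criteria are due to Cass (1972) and Mitra (1979b), and Cass and Yaari (1971) proved that efficient programs maximize the value of consumption even when transversality fails. With irreversible investment, Mitra (1978) observed that a program can be efficient merely because its investment vanishes infinitely often. MR (Example 3.1) used this to exhibit a technology for which the Cass–Yaari theorem fails at the customary prices.

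The second strand concerns optimality. Brock (1971) characterized the optimal programs of a reversible model as those which are competitive and efficient. Under irreversibility, MR show that these conditions remain necessary (their Theorem 4.4). They are sufficient if investment is eventually bounded away from zero relative to capital (Theorem 4.3), but not always (Example 4.3). They are sufficient for all programs and all tastes if the technology is stationary, differentiable and strongly productive (Theorem 5.2).

This leaves two possibilities for improvement. Strong productivity might be weakened. And where Brock's conditions fail, a further condition on the program and its prices might repair them. Our main result, Theorem 4.2, settles both.

Call a technology *persistent* if there are two paths of pure accumulation whose ratio does not tend to one. Let $\ell$ be the lower limit of the ratio of net output to surviving capital under pure accumulation. Suppose that some capital survives each period and that $\ell<\infty$.

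- If the technology is persistent and $\ell>0$, every efficient program satisfies the transversality condition (Theorem 3.1). The Cass–Yaari and Brock theorems follow, without stationarity or differentiability.
- In every other case there is an efficient program, with positive consumption and investment at all dates, that maximizes value at no prices. It is optimal for no tastes with bounded elasticity of marginal utility (Theorem 3.2). Yet it becomes optimal when the utility functions are altered only at consumption levels different from those it prescribes (Theorem 4.1).

Thus the Cass–Yaari and Brock theorems survive irreversibility only where the transversality condition already does their work. Elsewhere, two planners can share a program, its prices, and all derivatives of utility along it, and still disagree about its optimality.

Section 5 treats stationary technologies. Among those capable of a surplus, MR's hypothesis of strong productivity turns out to be necessary (Theorem 5.1). When there is a unique maximum sustainable stock, the two planners can each be given a fixed one-period utility function, with common weights on dates (Theorem 5.2).

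The impossibility here differs from that of Hurwicz and Majumdar (1988), which concerns verification period by period. Our tests may use the whole infinite program and the whole technology. On the other hand, they must be valid for changing tastes. We claim nothing negative about a fixed utility function with a constant discount factor, the case of MR's Theorems 5.1 and 5.3.

## 2. Programs, prices and tastes

The technology is a sequence $\langle g_t,\delta_t\rangle_0^\infty$, where $g_t$ is the net-output function and $\delta_t$ is the fraction of capital that survives. We assume throughout:

(T.1) $g_t:\mathbb R_+\to\mathbb R_+$ is strictly increasing, continuous and concave, $t\ge0$.

(T.2) $0<\delta_t\le1$, $t\ge0$.

Put $f_t(x)=g_t(x)+\delta_tx$. Superscripts $+$ and $-$ denote right-hand and left-hand derivatives. For $g_t$ and $f_t$ these are positive and finite at every $x>0$. We often use the fact that, for $h=g_t$ or $h=f_t$,

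$$h(\lambda x)\ge\lambda h(x),\qquad 0\le\lambda\le1. \tag{2.1}$$

An initial stock $x_0>0$ is given. A *feasible program* $\langle x,c\rangle$ has stocks $x_t$, investment $z_t$ and consumption $c_t$ satisfying

$$z_{t+1}=x_{t+1}-\delta_tx_t\ge0,\qquad c_{t+1}=g_t(x_t)-z_{t+1}\ge0,\qquad t\ge0. \tag{2.2}$$

Its stocks are positive, by (T.2). It is *interior* if $c_t>0$ and $z_t>0$ for all $t\ge1$. It is *efficient* if no feasible program gives as much consumption at every date and more at some date.

*Tastes* are a sequence $\langle u_t\rangle_1^\infty$ of strictly increasing, continuous, concave functions from $\mathbb R_+$ to $\mathbb R$. They have *bounded elasticity* if each $u_t$ is twice continuously differentiable on $(0,\infty)$ and, for some $\sigma<\infty$, we have $-cu_t''(c)/u_t'(c)\le\sigma$ for all $t$ and all $c>0$. Examples are $u_t(c)=\rho_tc^\alpha$, with $0<\alpha\le1$ and arbitrary weights $\rho_t>0$.

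A feasible program is *optimal* (weakly maximal) if, for every feasible $\langle x',c'\rangle$,

$$\liminf_{T\to\infty}\sum_{t=1}^T[u_t(c_t')-u_t(c_t)]\le0. \tag{2.3}$$

It is *value-maximizing* at a non-null, non-negative sequence $\langle p_t\rangle$ if (2.3) holds with $p_tc$ in place of $u_t(c)$.

We use MR's two sequences of prices, $p$ for output and $r$ for capital. A feasible program is *competitive in production* at non-null, non-negative prices $\langle p_t\rangle_1^\infty,\langle r_t\rangle_0^\infty$ if, for all $t\ge0$,

$$\begin{aligned}&x_t\text{ maximizes }p_{t+1}g_t(x)+r_{t+1}\delta_tx-r_tx\text{ over }x\ge0,\\&p_{t+1}\ge r_{t+1},\qquad(p_{t+1}-r_{t+1})z_{t+1}=0.\end{aligned} \tag{2.4}$$

It is *competitive* for the tastes $\langle u_t\rangle$ if, in addition,

$$c_t\text{ maximizes }u_t(c)-p_tc\text{ over }c\ge0,\qquad t\ge1. \tag{2.5}$$

This forces $p_t>0$. Every feasible program is competitive in production at $p=r=q$, where

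$$q_0=1,\qquad q_{t+1}=q_t/f_t^+(x_t). \tag{2.6}$$

At any prices satisfying (2.4), the first-order condition gives

$$r_t\ge p_{t+1}g_t^+(x_t)+r_{t+1}\delta_t\ge r_{t+1}f_t^+(x_t). \tag{2.7}$$

For any feasible $\langle x',c'\rangle$, (2.4) also gives $p_t(c_t'-c_t)\le r_t(x_t-x_t')-r_{t-1}(x_{t-1}-x_{t-1}')$. Summing, as in MR's relation (3.5), we get

$$\sum_{t=1}^T[u_t(c_t')-u_t(c_t)]\le\sum_{t=1}^Tp_t(c_t'-c_t)\le r_T(x_T-x_T'), \tag{2.8}$$

where only the first inequality needs (2.5). So a competitive program with $\liminf r_tx_t=0$ is optimal. In the other direction we have the following.

**Proposition 2.1** (MR, Theorem 4.4). *An optimal program is competitive and efficient.*

An *accumulation path* is a sequence $\langle y_t\rangle_s^\infty$, starting at any date $s$ from any $y_s>0$, with $y_{t+1}=f_t(y_t)$. Let $\langle k_t\rangle_0^\infty$ be the one with $k_0=x_0$. Every feasible program has $x_t\le k_t$. Define

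$$\gamma_t(x)=\frac{g_t(x)}{\delta_tx},\qquad\ell=\liminf_{t\to\infty}\gamma_t(k_t).$$

The negative results use one more assumption, which says that irreversibility does not fade away:

(T.3) $\ell<\infty$.

Since $1+\gamma_t(k_t)=k_{t+1}/(\delta_tk_t)$, this holds whenever $\inf\delta_t>0$ and $k_t$ grows at most exponentially.

## 3. Persistence, value-maximization and efficiency

The dividing line between technologies depends on whether a proportional difference in stocks can last for ever. Let $y$ and $y'$ be accumulation paths with $y_s'<y_s$. Then $y_t'<y_t$ for all $t\ge s$, and $y_t'/y_t$ is non-decreasing by (2.1). The technology is *persistent* if $\lim y_t'/y_t<1$ for some such pair. Otherwise the ratio of any two accumulation paths tends to one. Our central condition is

(P) *The technology is persistent and $\ell>0$.*

The first lemma shows that (P) does not depend on the initial stock. It also expresses persistence through the share of gross output that is not imputed to capital.

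**Lemma 3.1.** (a) *Along any accumulation path $y$, $\liminf\gamma_t(y_t)=0$ if and only if $\ell=0$. If the technology is not persistent, then $\liminf\gamma_t(y_t)=\ell$.*

(b) *Let $e_t(x)=xf_t^+(x)/f_t(x)\in(0,1]$. The technology is persistent if and only if $\sum[1-e_t(y_t)]<\infty$ along some accumulation path.*

*Proof.* For $0<x'<x$, (2.1) and monotonicity give $\gamma_t(x)\le\gamma_t(x')\le(x/x')\gamma_t(x)$. The ratio $y_t/k_t$ has a positive finite limit, which is one in the absence of persistence. This proves (a).

For (b), take paths $y'<y$ and put $\Delta_t=y_t-y_t'$. Concavity gives $f_t^+(y_t)\le\Delta_{t+1}/\Delta_t\le f_t^+(y_t')$. Therefore

$$\prod_{t=s}^{T-1}e_t(y_t)\le\frac{\Delta_T/y_T}{\Delta_s/y_s},\qquad\frac{\Delta_T/y_T'}{\Delta_s/y_s'}\le\prod_{t=s}^{T-1}e_t(y_t').$$

If the series converges along $y$, the first inequality shows that $y$ and any lower path stay apart. If $y$ and $y'$ stay apart, the second shows that the series converges along $y'$. ∎

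**Example 3.1.** (*Uniform strong productivity is neither necessary nor sufficient for* (P))

Add a changing labour force to a technology of the type studied by Jones and Manuelli (1990):

$$g_t(x)=Ax+n^{(1-\alpha)t}x^\alpha,\qquad\delta_t=\delta,$$

where $A,n>0$ and $0<\alpha<1$. Then $\inf_xf_t'(x)=R\equiv A+\delta$ for all $t$. Clearly $\ell\ge A/\delta>0$. Also (T.3) holds, because $k_t/M^t$ is bounded for $M>\max(R,n)$.

Along an accumulation path, $w_t=y_t/R^t$ satisfies

$$w_{t+1}=w_t+R^{-1}(n/R)^{(1-\alpha)t}w_t^\alpha,\qquad1-e_t(y_t)=(1-\alpha)(1-w_t/w_{t+1}).$$

The series in Lemma 3.1(b) thus converges if and only if the increasing sequence $w_t$ is bounded. If $n<R$, then $w_{t+1}/w_t-1$ is bounded by a convergent geometric series term by term, so $w_t$ is bounded. If $n\ge R$, the increments of $w_t$ are bounded away from zero. Hence (P) holds exactly when $n<R$, whether or not $R>1$.

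Under (P), efficiency has a simple description.

**Theorem 3.1.** *Under* (P), *the following are equivalent for a feasible program:*

(i) *it is efficient;*

(ii) $\sum_{t=1}^\infty c_t/x_t=\infty$;

(iii) *$r_tx_t\to0$ for all prices at which it is competitive in production.*

*Proof.* (i) ⇒ (ii). This step uses the scaling argument that MR attribute to K. Sengupta in the proof of their Theorem 5.3. Since $\ell>0$, we have $\gamma_*\equiv\inf_t\gamma_t(k_t)>0$. Since $x_t\le k_t$, it follows that $x_{t+1}\le f_t(x_t)\le(1+1/\gamma_*)g_t(x_t)$. So if (ii) fails, the numbers

$$m_t=\sum_{j\ge t}c_{j+1}/g_j(x_j)$$

are finite and non-increasing, with limit zero. Choose $T\ge1$ with $m_{T-1}<1$. Then $z_T>0$ and $m_T<1$.

Let a new program invest $z_t$ for $t<T$ and $m_tz_t$ for $t\ge T$. Then $c_T'>c_T$. For $t\ge T$, induction gives $x_t'\ge m_tx_t$, and hence

$$c_{t+1}'\ge m_tg_t(x_t)-m_{t+1}z_{t+1}\ge(m_t-m_{t+1})g_t(x_t)=c_{t+1}.$$

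Thus the original program is inefficient.

(ii) ⇒ (iii). Take accumulation paths $y'<y$, defined from date $s$, that stay apart. Put $\Delta_t=y_t-y_t'$. Then $y_t'/\Delta_t$ is non-decreasing and has a finite limit.

If $x_t>y_t'$ for all $t\ge s$, then (2.1) gives

$$\frac{x_{t+1}}{y_{t+1}'}\Big(1+\frac{c_{t+1}}{x_{t+1}}\Big)=\frac{f_t(x_t)}{f_t(y_t')}\le\frac{x_t}{y_t'}.$$

By (ii), $x_t/y_t'\to0$, a contradiction. So $x_\tau\le y_\tau'$ for some $\tau\ge s$, and consequently $x_t\le y_t'$ for all $t\ge\tau$. For these dates, concavity gives

$$f_t^+(x_t)\ge\frac{\Delta_{t+1}}{\Delta_t},\qquad y_{t+1}'-f_t(x_t)\ge\frac{\Delta_{t+1}}{\Delta_t}(y_t'-x_t).$$

By the first inequality and (2.7), $r_t\Delta_t$ is non-increasing. By the second, the bounded sequence $w_t=(y_t'-x_t)/\Delta_t$ satisfies $w_{t+1}\ge w_t+c_{t+1}/\Delta_{t+1}$. Hence $w_t$ converges and $\sum c_t/\Delta_t<\infty$.

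It follows that $x_t/\Delta_t=y_t'/\Delta_t-w_t$ converges. A positive limit would contradict (ii). Therefore $r_tx_t=(r_t\Delta_t)(x_t/\Delta_t)\to0$.

(iii) ⇒ (i). Use the positive prices (2.6) in (2.8). A dominating program would keep $q_Tx_T$ bounded away from zero for large $T$. ∎

We now turn to technologies that violate (P). The program to be constructed alternates long stretches of accumulation with single *pauses*, at which investment is almost zero. As in Mitra (1978) and MR's Example 3.1, the pauses make it efficient, since a rival with less capital cannot match its consumption there.

The difficulty is to produce, for an arbitrary technology, a rival that is nevertheless ahead in value at every date. Our rival takes extra consumption just before each pause, worth more than its shortfall at the pause. The next lemma shows that it can do this repeatedly without falling far behind in capital.

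**Lemma 3.2.** *Suppose that* (T.3) *holds and* (P) *fails. Then there is $\kappa>0$ with the following property. Given any date $s$ and stocks with $\frac{19}{20}x_s<x_s'<x_s$, there are a date $t>s$ and continuations from $x_s$ and $x_s'$, satisfying* (2.2) *up to date $t$, such that*

(a) *$c_j,z_j,z_j'>0$ for $s<j\le t$, and $c_j'=c_j$ for $s<j<t$;*

(b) $\frac{19}{20}x_t<x_t'<x_t$;

(c) *$b\equiv c_t'-c_t$ satisfies $0<b<2c_t$ and $(1+\kappa)[g_t(x_t)-g_t(x_t')]<f_t^+(x_t)\,b$.*

*Proof.* Let $y$ and $y'$ be the accumulation paths from $x_s$ and $x_s'$. It suffices to find $t>s$ and numbers $\xi,\xi'$ such that, with $b=(\xi-\xi')-(y_t-y_t')$,

$$\begin{gathered}\xi>\delta_{t-1}y_{t-1},\qquad\xi'>\delta_{t-1}y_{t-1}',\qquad\tfrac{19}{20}\xi<\xi'<\xi,\\0<b<2(y_t-\xi),\qquad(1+\kappa)[g_t(\xi)-g_t(\xi')]<f_t^+(\xi)\,b.\end{gathered} \tag{3.1}$$

Indeed, let both continuations consume $\eta$ at each date strictly between $s$ and $t$, and set $x_t=\xi$, $x_t'=\xi'$. When $\eta=0$, all the required strict inequalities hold except the positivity of these intermediate consumptions. By continuity, all of them hold for small $\eta>0$.

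Write $\gamma_j$ for $\gamma_j(y_j)$, and $Y$ for $y_t$.

*Case 1: $\ell=0$.* Take $\kappa=1$. By Lemma 3.1(a), $\liminf\gamma_j=0$. Looking at dates where $\gamma_j$ reaches a new minimum, we find $t>s$ with

$$\gamma_t\le\min(\gamma_{t-1},1),\qquad x_s'/x_s-\gamma_t/5>\tfrac{19}{20}.$$

Then

$$g_{t-1}(y_{t-1})=\frac{\gamma_{t-1}}{1+\gamma_{t-1}}Y\ge\frac{\gamma_tY}{2},\qquad g_{t-1}(y_{t-1}')\ge\frac{19}{20}\cdot\frac{\gamma_tY}{2}>\frac{\gamma_tY}{5}.$$

Put $\xi=Y-\gamma_tY/10$ and $\xi'=y_t'-\gamma_tY/5$. The first two inequalities of (3.1) follow. The third holds because $\xi'<\xi$ and $\xi'/\xi\ge\xi'/Y\ge x_s'/x_s-\gamma_t/5$. The fourth holds because $b=\gamma_tY/10=Y-\xi$. Finally, by (2.1),

$$g_t(\xi)-g_t(\xi')\le(1-\xi'/\xi)g_t(\xi)<\frac{g_t(Y)}{20}=\frac{\delta_tb}{2}<\frac{f_t^+(\xi)\,b}{2}.$$

*Case 2: $0<\ell<\infty$ and the technology is not persistent.* Put $\Gamma=\ell+1$ and $\kappa=1/(4\Gamma+2)$, and fix an integer $N\ge\max(4\Gamma,20)$. By Lemma 3.1(a), $\liminf\gamma_j=\ell$. So there is $a\in(0,\frac12]$ with $g_{t-1}(y_{t-1})>ay_t$ for all $t>s$, and there are infinitely many $t$ with $\gamma_t<\Gamma$. For such $t$, define

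$$h=\frac{aY}{N+1},\qquad\xi_i=(1-a)Y+ih,\qquad i=0,\dots,N.$$

These points exceed $\delta_{t-1}y_{t-1}$ and lie in $[Y/2,\,Y-h]$. The slopes $g_t^+(\xi_i)$ are positive and non-increasing in $i$, and

$$g_t^+(\xi_0)\le g_t(\xi_0)/\xi_0\le2g_t(Y)/Y<2\Gamma\delta_t.$$

Hence some $i\ge1$ satisfies $g_t^+(\xi_{i-1})-g_t^+(\xi_i)\le2\Gamma\delta_t/N\le\delta_t/2$.

Put $\xi=\xi_i$ and $\xi'=\xi_{i-1}$. Since $h/\xi\le1/(N+1)<1/20$, the first line of (3.1) holds. Since $g_t^+(\xi)<2\Gamma\delta_t$,

$$g_t(\xi)-g_t(\xi')\le h\,[g_t^+(\xi)+\delta_t/2]\le(1-\kappa)\,h\,f_t^+(\xi).$$

Now $b=h-(y_t-y_t')<h\le Y-\xi$. In the absence of persistence, $(y_t-y_t')/y_t\to0$. So $t$ can be chosen large enough that $b>(1-\kappa^2)h$, and the second line of (3.1) follows. ∎

**Theorem 3.2.** *Suppose that* (T.3) *holds and* (P) *fails. Then there is an interior efficient program which is not optimal for any tastes of bounded elasticity, and is not value-maximizing at any non-null, non-negative prices.*

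*Proof. Construction.* We build the program together with a rival $\langle x',c'\rangle$. Choose $0<z_1'<z_1<g_0(x_0)$, with $z_1'$ so close to $z_1$ that $x_1'>\frac{19}{20}x_1$. Then $c_1'>c_1>0$.

At stage $n\ge1$, both programs have been defined up to some date $s$, with $\frac{19}{20}x_s<x_s'<x_s$. Extend them by Lemma 3.2 to a date $t=t_n$. At date $t+1$, let both invest the same amount $\zeta_n$, where

$$0<\zeta_n<\min\{g_t(x_t'),\;g_t^+(x_t)D_t/t\},\qquad D_t=\delta_0\cdots\delta_{t-1}. \tag{3.2}$$

Both consume a positive amount at $t+1$, and $\frac{19}{20}x_{t+1}<x_{t+1}'<x_{t+1}$. So the next stage can start at $s=t+1$.

The resulting program $\langle x,c\rangle$ is interior. After date 1, the rival's consumption differs from it only by gains $b_n$ at the dates $t_n$ and losses $d_n=g_{t_n}(x_{t_n})-g_{t_n}(x_{t_n}')$ at the dates $t_n+1$. These satisfy

$$0<b_n<2c_{t_n},\qquad0<d_n<c_{t_n+1},\qquad(1+\kappa)d_n<f_{t_n}^+(x_{t_n})\,b_n. \tag{3.3}$$

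*Efficiency.* Suppose that $\langle x'',c''\rangle$ dominates $\langle x,c\rangle$. Let $\tau$ be the first date with $c_\tau''>c_\tau$, so that $\varepsilon\equiv x_\tau-x_\tau''>0$. By induction, for $j\ge\tau$,

$$x_{j+1}-x_{j+1}''\ge f_j(x_j)-f_j(x_j'')\ge\delta_j(x_j-x_j'')>0.$$

Thus $x_j-x_j''\ge\varepsilon D_j$ for $j\ge\tau$. For $t=t_n>\max(\tau,1/\varepsilon)$, (3.2) now gives

$$z_{t+1}''\le\zeta_n-[g_t(x_t)-g_t(x_t'')]\le\zeta_n-g_t^+(x_t)\,\varepsilon D_t<0.$$

This contradicts feasibility.

*Non-optimality.* Suppose the program is optimal for tastes with elasticity bound $\sigma$. Because it is interior, a small change in a single stock $x_t$, $t\ge1$, is feasible. Considering an increase, we obtain

$$u_t'(c_t)\ge f_t^+(x_t)\,u_{t+1}'(c_{t+1}). \tag{3.4}$$

Choose $\lambda\in(0,1)$ with $[(1+2\lambda)/(1-\lambda)]^\sigma\le1+\kappa$. The stocks $(1-\lambda)x_t+\lambda x_t'$ define a feasible program whose consumption is at least $c_t+\lambda(c_t'-c_t)$. The function $c^\sigma u_t'(c)$ is non-decreasing. So, for $t=t_n$, this program gains at least

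$$\lambda b_n(1+2\lambda)^{-\sigma}u_t'(c_t)$$

in utility at date $t$, and loses at most

$$\lambda d_n(1-\lambda)^{-\sigma}u_{t+1}'(c_{t+1})$$

at date $t+1$. By (3.3) and (3.4), each gain exceeds the loss that follows it. There are no other losses. Every partial sum in (2.3) is therefore at least the positive gain made at date 1, a contradiction.

*Value-maximization.* Suppose the program is value-maximizing at $\langle p_t\rangle$. Changing a single stock in either direction gives $p_{t+1}f_t^+(x_t)\le p_t\le p_{t+1}f_t^-(x_t)$ for $t\ge1$. As $p$ is non-null, all its terms are positive. The program is then optimal for the tastes $u_t(c)=p_tc$, which we have just excluded. ∎

*Remark.* Both parts of (P) matter. The linear technology $g_t(x)=A_tx$, with $A_t>0$ and $\delta_t=\delta$, is persistent. If $\liminf A_t=0$, it is nevertheless covered by Theorem 3.2, however rarely the bad harvests occur.

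## 4. Competition, efficiency and local tests of optimality

Theorem 3.2 shows that Brock's conditions can admit non-optimal programs. A natural response is to look for a further necessary condition that excludes them. We show that no such condition can be expressed in quantities and prices.

Say that two tastes *agree along* a program if, for each $t$, the difference $u_t-v_t$ is constant on a neighbourhood of $c_t$ in $\mathbb R_+$. By concavity, the program then has the same competitive prices for both. Say that the technology *admits a local test* if, whenever two tastes agree along a feasible program, that program is optimal for both or for neither.

This is a weak requirement. Any characterization of optimality that is valid for all tastes implies it, provided that it refers only to the technology, the program, the competitive prices, and the values and derivatives of each $u_t$ at $c_t$. (Additive constants can be removed without affecting optimality.)

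**Lemma 4.1.** *Let $\langle x,c\rangle$ be efficient, let $T\ge1$, and let $\xi<x_T$. There is $\eta>0$ such that no feasible program has both $x_T'\le\xi$ and $c_t'\ge c_t-\eta$ for all $t>T$.*

*Proof.* Otherwise there is such a program for each $\eta=1/n$. Stocks at date $t$ lie in $[0,k_t]$, so a diagonal subsequence converges to a feasible program with $x_T'\le\xi$ and $c_t'\ge c_t$ for $t>T$.

Let a third program invest $z_t$ for $t\le T$ and $z_t'$ for $t>T$. Its stock exceeds $x_t'$ for all $t\ge T$. It therefore consumes $c_t$ up to date $T$, and more than $c_t'\ge c_t$ afterwards. This contradicts efficiency. ∎

**Theorem 4.1.** *Under* (T.1) *and* (T.2), *let $\langle x,c\rangle$ be efficient, and competitive for the tastes $\langle v_t\rangle$. Then it is optimal for some tastes $\langle u_t\rangle$ such that, for each $t$, $u_t=v_t$ near $c_t$, and $u_t-v_t$ is concave and infinitely differentiable.*

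*Proof.* Let $\langle p,r\rangle$ be the competitive prices. For $T\ge1$, let $\eta(T)$ be given by Lemma 4.1 for $\xi_T=x_T-1/(Tp_T)$. Put $\eta_t=\frac12\min_{1\le T\le t}\eta(T)$.

Choose penalty functions $h_t:\mathbb R\to\mathbb R_+$ that are convex, non-increasing and infinitely differentiable, with

$$h_t(c)=0\ \text{ for }c\ge c_t-\eta_t,\qquad h_t(c_t-2\eta_t)>p_tx_t.$$

Then $u_t=v_t-h_t$ defines tastes of the required form.

Suppose that (2.3) fails for some feasible $\langle x',c'\rangle$. Applying (2.8) to $\langle v_t\rangle$, we find $\beta>0$ and $T^*$ such that

$$\beta+\sum_{t=1}^Th_t(c_t')\le r_T(x_T-x_T')\le p_T(x_T-x_T'),\qquad T\ge T^*. \tag{4.1}$$

The last inequality holds because the first forces $x_T>x_T'$.

By (4.1), $h_t(c_t')<p_tx_t$ for all $t\ge T^*$, and so $c_t'>c_t-2\eta_t$ at those dates. Fix $T\ge\max(T^*,1/\beta)$. Then (4.1) gives $x_T'\le\xi_T$, while $c_t'\ge c_t-\eta(T)$ for all $t>T$. This contradicts the choice of $\eta(T)$. ∎

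*Remark.* Proposition 2.1 is therefore best possible: every local necessary condition for optimality already follows from competitiveness and efficiency. Also, taking $v_t(c)=q_t(1+c_t)\log(1+c)$ shows that every efficient program is optimal for some smooth, strictly concave tastes. Ray (2010) asks a related question, whether certain efficient programs are optimal for some utility function, in a stationary non-convex model.

We can now state the dichotomy.

**Theorem 4.2.** *Under* (T.1)–(T.3), *the following are equivalent:*

(a) *Condition* (P) *holds.*

(b) *For all tastes, a feasible program is optimal if and only if it is competitive at prices with $\liminf r_tx_t=0$.*

(c) *For all tastes, a feasible program is optimal if and only if it is competitive and efficient.*

(d) *The technology admits a local test.*

(e) *Every efficient program is value-maximizing at some non-null, non-negative prices.*

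(f) *Every efficient program is optimal for some tastes of bounded elasticity.*

*Statement* (a) *implies the others even without* (T.3).

*Proof.* Assume (a). An optimal program is competitive and efficient, by Proposition 2.1. A competitive and efficient program has $r_tx_t\to0$, by Theorem 3.1. A competitive program with $\liminf r_tx_t=0$ is optimal, by (2.8). This proves (b) and (c).

An efficient program is competitive for $u_t(c)=q_tc$, so (c) implies (e) and (f). Each of (b) and (c) implies (d), because tastes that agree along a program give it the same competitive prices.

Now suppose that (a) fails, and take the program of Theorem 3.2. It refutes (e) and (f). At the prices (2.6) it is competitive for the tastes

$$v_t(c)=2q_t\sqrt{c_t\,c}.$$

These have bounded elasticity, so the program is not optimal for them. By Theorem 4.1, it is optimal for other tastes that agree with them along it. So (d) fails, and with it (b) and (c). ∎

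In Example 3.1, then, all six statements hold when $n<R$ and all fail when $n\ge R$. In particular, MR's Theorem 5.2 does not extend to all changing technologies with $\inf_{t,x}f_t'(x)>1$.

Some assumption like (T.3) is to be expected, since the model becomes reversible when no capital survives.

**Example 4.1.** (*Assumption* (T.3) *cannot be omitted*)

Let $g_t(x)=\sqrt x$, $\delta_t=5^{-t-1}$ and $x_0=1$. Accumulation paths are bounded, so $1-e_t(y_t)=1/[2(1+\delta_t\sqrt{y_t})]$ is bounded away from zero. By Lemma 3.1(b), (P) fails.

Feasible programs have $x_t\le4$, so (2.7) gives $r_t\le4^tr_0$. Consider a competitive and efficient program. If $\liminf z_t/x_t>0$, it is optimal by MR's Theorem 4.3. Otherwise $z_{t+1}\le x_{t+1}/2$ infinitely often. At those dates $x_{t+1}\le2\delta_tx_t$, so that $r_{t+1}x_{t+1}\le8r_0(4/5)^{t+1}$. The program is again optimal, by (2.8). Thus (c) holds although (a) fails.

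## 5. Testing for optimality: The stationary case

Let $g_t=g$ and $\delta_t=\delta\in(0,1]$ for all $t$. The average product $f(x)/x$ is non-increasing. Denote its limits at zero and at infinity by $a_0\in(\delta,\infty]$ and $a_\infty$. The technology is *strongly productive* if $a_\infty>1$, or equivalently $\inf_xf^+(x)>1$.

**Theorem 5.1.** *A stationary technology satisfies* (T.3). *The statements of Theorem 4.2 hold for it if and only if*

(i) *$a_\infty>1$, or* (ii) *$a_0<1$, or* (iii) *$f(x)=x$ on some interval $[0,b]$ with $b>0$.*

*In particular, if $f(x)>x$ for some $x>0$, they hold if and only if the technology is strongly productive.*

*Proof.* Accumulation paths are monotone, and a time shift of one is again an accumulation path. Since $k_{t+1}/k_t\le\max(1,k_1/k_0)$, (T.3) holds.

(Sufficiency). In case (i), $k_t\to\infty$ and $k_{t+1}/k_t\to a_\infty$. In case (ii), $k_t\to0$ and $k_{t+1}/k_t\to a_0$. In both cases the limit differs from one, so the paths $\langle k_t\rangle$ and $\langle k_{t+1}\rangle$ stay apart. The limit also exceeds $\delta$, so $\ell>0$. In case (iii) there are two distinct constant accumulation paths, and $\ell>0$ by Lemma 3.1(a).

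(Necessity). Suppose that none of the three cases holds. Then $a_\infty\le1\le a_0$. Also $f$ has at most one positive fixed point, since two would imply (iii) by concavity and $f(0)\ge0$. If there is one, all accumulation paths converge to it, and the technology is not persistent.

If there is none, take paths with $y_s'<y_s$. There are two possibilities.

If $f(x)>x$ for all $x>0$, then both paths tend to infinity and $a_\infty=1$. Choose $m$ with $y_s\le y_{s+m}'$. Then $y_t'<y_t\le y_{t+m}'$ for all $t\ge s$, and $y_{t+m}'/y_t'\to1$.

If $f(x)<x$ for all $x>0$, then both paths tend to zero and $a_0=1$. Choose $m$ with $y_{s+m}\le y_s'$. Then $y_{t+m}\le y_t'<y_t$ for all $t\ge s$, and $y_{t+m}/y_t\to1$.

Either way $y_t'/y_t\to1$, so (P) fails.

Finally, if $f(x)>x$ for some $x>0$, then $a_0>1$, which excludes (ii) and (iii). ∎

The proof of Theorem 4.1 uses a different penalty at each date, and one might suspect that this freedom is the source of the impossibility. Our last result shows that it is not needed for the usual neoclassical technologies, such as $g(x)=x^\alpha$ with $0<\alpha<1$ and $\delta<1$. A single change in a single utility function is enough.

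**Theorem 5.2.** *Suppose that $f$ has exactly one positive fixed point $\hat x$. Let $v$ be any utility function of bounded elasticity with $v'(c)\to\infty$ as $c\downarrow0$. Then there are an interior efficient program, weights $\rho_t>0$, and a strictly increasing, continuous, concave function $u$ such that*

(a) *$u'=v'$ outside a compact interval that contains no $c_t$;*

(b) *the program is competitive for $\langle\rho_tu\rangle$ and for $\langle\rho_tv\rangle$, at the same prices;*

(c) *it is optimal for $\langle\rho_tu\rangle$, but not for $\langle\rho_tv\rangle$.*

*Proof. The function $u$.* Put $K=1+\delta/g^+(\hat x)$, so that

$$f^+(x)\le Kg^+(x),\qquad0<x\le\hat x. \tag{5.1}$$

Note that $\delta<1$, since $f(\hat x)=\hat x$. Choose a point $\bar\xi\in(\delta\hat x,\hat x)$ at which $g$ is differentiable, so close to $\hat x$ that $v'(\hat x-\bar\xi)>Kv'(\bar c)$, where $\bar c=g(\bar\xi)$. There is then $\underline c\in(\hat x-\bar\xi,\bar c)$ with $v'(\underline c)=Kv'(\bar c)$.

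Let $u$ be the continuous function that equals $v$ on $[0,\underline c]$, has slope $Kv'(\bar c)$ on $(\underline c,\bar c)$, and has derivative $v'$ beyond $\bar c$. It is strictly increasing and concave.

*The program.* Since $g'(\bar\xi)<f'(\bar\xi)$, we can fix $\xi'<\bar\xi$ close to $\bar\xi$, and $\kappa>0$, with

$$\xi'>\max\{\delta\hat x,\tfrac{19}{20}\bar\xi\},\qquad\bar\xi-\xi'<\hat x-\bar\xi,\qquad(1+\kappa)[g(\bar\xi)-g(\xi')]<f'(\bar\xi)(\bar\xi-\xi').$$

We repeat the construction in Theorem 3.2 with this $\kappa$, starting with $c_1<\underline c$. At stage $n$ we make the following choices, in order.

1. All accumulation paths converge to $\hat x$. So for large $t$, (3.1) holds for the pair $(\bar\xi,\xi')$, and $y_t-\bar\xi<\underline c$. Fix such a $t=t_n$, and a small intermediate consumption $\eta\in(0,\underline c)$ for which the conclusions of Lemma 3.2 hold. This determines $x_0,\dots,x_{t-1}$, and hence $q_t$.

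2. Raise $x_t$ slightly above $\bar\xi$, so that $x_t<\hat x$ and
$$0<q_t[g(x_t)-\bar c]\le1/n. \tag{5.2}$$
A small enough increase preserves the conclusions of Lemma 3.2, because $f^+$ is right-continuous.

3. Choose $\zeta_n$ satisfying (3.2) and $\zeta_n<g(x_t)-\bar c$.

Consumption exceeds $\bar c$ at each pause and is below $\underline c$ at all other dates. This gives (a). Setting $\rho_t=q_t/v'(c_t)$ gives (b). By the proof of Theorem 3.2, the program is interior and efficient, and is not optimal for $\langle\rho_tv\rangle$.

*Optimality for $\langle\rho_tu\rangle$.* Let $\langle x'',c''\rangle$ be feasible, and put $S_T=\sum_{j=1}^T\rho_j[u(c_j'')-u(c_j)]$. Fix $t=t_n$ and let $\varepsilon=x_t-x_t''$. By (2.8), $S_t\le q_t\varepsilon$. So $S_t\le0$ if $\varepsilon\le0$.

Suppose that $\varepsilon>0$. Irreversibility gives

$$c_{t+1}''\le g(x_t'')\le g(x_t)-g^+(x_t)\varepsilon.$$

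Since $Kv'(\bar c)$ is a supergradient of $u$ at $\bar c$, and $c_{t+1}>\bar c$,

$$u(c_{t+1}'')-u(c_{t+1})\le Kv'(\bar c)\,[g(x_t)-\bar c-g^+(x_t)\varepsilon].$$

From $\bar c<c_{t+1}<g(\hat x)$ and $q_{t+1}\le q_t/\delta$ we obtain

$$q_{t+1}\le\rho_{t+1}v'(\bar c)\le Cq_t,\qquad C\equiv\frac{v'(\bar c)}{\delta\,v'(g(\hat x))}.$$

Therefore, by (2.6), (5.1) and (5.2),

$$S_{t+1}\le[q_t-Kq_{t+1}g^+(x_t)]\,\varepsilon+KCq_t[g(x_t)-\bar c]\le KC/n.$$

Thus $\min(S_{t_n},S_{t_n+1})\le KC/n$ for every $n$, and $\liminf S_T\le0$. ∎

*Remark.* The weights in Theorem 5.2 do not tend to zero. Non-optimality for $\langle\rho_tv\rangle$ forces $\liminf q_tx_t>0$, stocks are bounded, and $\rho_t\ge q_t/v'(\bar c)$ at each pause. The theorem therefore concerns a problem in which transversality fails. Such problems are the ones for which Brock's characterization is needed when investment is reversible.
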